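# Worst-case complexity of derivative-free optimization with hidden linear constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a smooth function of $n$ variables can be driven below $\epsilon$ with $\mathcal O(n\epsilon^{-2})$ function evaluations, for instance by direct search with random polling. The same order is attainable under explicit linear constraints. In simulation-based problems, however, constraints are often hidden: an infeasible trial point simply yields no value. Since the feasible region never changes, one may hope to learn it at a cost that is negligible over a long run.

We prove that this is impossible in the worst case. Consider nonconvex objectives with Lipschitz gradient and bounded initial gap, an interior starting point, and a dimension $n$ at least of the order of $\ln^3(n/\epsilon)$. Up to logarithmic factors, every randomized method needs $n^2\epsilon^{-2}$ evaluations to find a point of a hidden polytope where the projected gradient has norm at most $\epsilon$. The number of constraints is allowed to grow with $n$ and $1/\epsilon$. The bound holds even when the objective is the known function $-\|x\|^2/2$. It is attained on all convex bodies, up to factors logarithmic in $n$, $1/\epsilon$, and the inner and outer radii. For the other usual criticality measure, $\chi$, we obtain a lower bound of order $n^2\epsilon^{-1}$ up to logarithms, which we do not match.

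## 1 Introduction

The cost of a derivative-free method is the number of times it runs the underlying simulation, and a central question is how this number grows with the dimension $n$. On smooth unconstrained problems, direct search with positive spanning sets reaches a gradient of norm $\epsilon$ in $\mathcal O(n^2\epsilon^{-2})$ evaluations [15], and no choice of these sets improves the factor $n^2$ in that bound [3]. Random polling lowers the cost to $\mathcal O(n\epsilon^{-2})$ [4]. In high dimension, this order is optimal among all methods based on function values [16].

Explicit linear constraints are usually handled by polling along generators of approximate tangent cones [7, 11]; see [13] for recent constructions. Gratton, Royer, Vicente, and Zhang [5] randomized this technique. They recovered a linear dependence on the dimension for equality constraints and for problems with few bounds. They also observed that a solver treating the constraints by the *extreme barrier* [1], which assigns the value $+\infty$ to infeasible points, tends to stall when the constraints are numerous. They proposed, as future work, to carry random polling over to other treatments of constraints, including barrier approaches.

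The extreme barrier is all that is available when constraints are *hidden* [9], meaning that a violation is detected only through a failed simulation. It is then natural to ask whether the gain from $n^2$ to $n$ survives, perhaps with better polling distributions or with models of the feasible region.

The convex case does not answer this question. Lee, Sidford, and Vempala [10] minimize a convex function over a hidden convex body with $\tilde{\mathcal O}(n^2)$ evaluations *in total*. Vempala [14] proved a nearly quadratic lower bound for linear objectives, following related bounds for nonsmooth convex functions [6, 17]. For nonconvex objectives, these results leave the whole range between $n^2+n\epsilon^{-2}$ and $n^2\epsilon^{-2}$ open. The first order corresponds to paying once for the geometry, and the second to paying for it at every step.

In this paper, we show that the second order is the right one when criticality is measured by the projected gradient. The lower bound applies to all randomized methods, as soon as $n$ is at least of the order of $\ln^3(n/\epsilon)$. It requires only linear constraints, namely bounds and at most $n\epsilon^{-2}$ inequalities. It persists if feasible evaluations return the gradient and failed ones return the index of the first violated constraint. With no limit on the number of inequalities, it also holds for one fixed and known quadratic objective. Hiding linear constraints therefore costs a factor of $n$, up to logarithms, and no polling strategy, search step, or surrogate model can recover it.

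The proof builds about $\epsilon^{-2}$ independent feasibility problems into one polytope, and designs a smooth objective that forces a method to solve a constant fraction of them. Three ingredients have precedents:

- Hiding successive directions of progress is the device of Carmon, Duchi, Hinder, and Sidford [2].
- First-order lower bounds of order $\epsilon^{-2}$ in low dimension were obtained in [12, 18], and the construction of [12] is recursive, as ours is.
- The cost of one feasibility problem comes from the rectangle property of communication complexity [8], applied to independent rows. Product structures of this kind also underlie [6, 17].

Our contribution is the construction that makes the factors $n^2$ and $\epsilon^{-2}$ multiply. The proofs of the lower bounds are self-contained. The upper bound is a routine consequence of [10].

Section 2 describes the model and states the results. Section 3 defines a random family of problems, and Section 4 shows that their critical points have low objective values. Section 5 bounds the cost of reaching such values. The lower bounds are derived in Section 6 and the upper bound in Section 7. Section 8 concludes.

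Norms are Euclidean for vectors and spectral for matrices. We write $B(x,r)$ for a closed ball and $P_K[\cdot]$ for the projection onto a closed convex set $K$. The cube $\mathcal C_m=[-1/\sqrt m,1/\sqrt m]^m$ is inscribed in the unit ball. Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}$ also hides logarithmic factors.

## 2 Derivative-free optimization with hidden constraints

We consider the problem
$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F\subset\mathbb R^n, \tag{2.1}$$
under the following assumptions.

**Assumption 2.1** *The set $\mathcal F$ is closed and convex, and $B(x_0,1/\Gamma)\subset\mathcal F\subset B(x_0,\Gamma)$ for a given point $x_0$ and a given $\Gamma\ge1$.*

**Assumption 2.2** *The function $f$ is continuously differentiable near $\mathcal F$, its gradient is $1$-Lipschitz on $\mathcal F$, and $f(x_0)-\min_{\mathcal F}f\le1$.*

A Lipschitz constant $L$ and an initial gap $\Delta$ reduce to this case by scaling, which replaces $\epsilon^{-2}$ by $L\Delta\epsilon^{-2}$ in the bounds on the projected gradient.

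A *call* at $x\in\mathbb R^n$ returns $f(x)$ if $x\in\mathcal F$, and $+\infty$ otherwise. A *method* chooses each call, and finally its output, as a measurable function of a random seed and of the earlier replies. Only calls are counted. For $x\in\mathcal F$, we use the measures
$$q(x)=\big\|x-P_{\mathcal F}[x-\nabla f(x)]\big\|,\qquad \chi(x)=\max_{x+d\in\mathcal F,\ \|d\|\le1}-\nabla f(x)^\top d .$$
The first is the norm of the projected gradient, used in [11]. The second is used in [5, 7]. Both equal $\|\nabla f(x)\|$ in the absence of constraints.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/C$ and $n\ge C\ln^3(n/\epsilon)$. Consider a method making at most*
$$\frac{n^2}{C\,\epsilon^{2}\,\ln^{17}(n/\epsilon)} \tag{2.2}$$
*calls. In each of the two settings below, there is a problem satisfying Assumptions 2.1 and 2.2, with $\Gamma=n/\epsilon$, on which the method returns a feasible point with $q\le\epsilon$ with probability less than $1/2$.*

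*(i) The set $\mathcal F$ is defined by bounds and at most $n\epsilon^{-2}$ linear inequalities. Feasible calls may also return $\nabla f$, and infeasible calls may return the index of the first violated constraint.*

*(ii) The objective is $f(x)=-\|x\|^2/2$, and $\mathcal F$ is a polytope contained in the unit ball.*

In setting (ii), being allowed to evaluate $f$ at infeasible points would obviously not help. The next result shows that (2.2) is sharp up to logarithms.

**Theorem 2.2** *Let $n\ge2$ and $0<\epsilon\le1/2$. Under Assumptions 2.1 and 2.2, there is a method that makes $\mathcal O\big(n^2\epsilon^{-2}\ln^{\mathcal O(1)}(n\Gamma/\epsilon)\big)$ calls and returns, with probability at least $3/4$, a feasible point with $\max\{q,\chi\}\le\epsilon$. If $\mathcal F$ is given explicitly, $5(n+1)\epsilon^{-2}$ calls suffice.*

For the measure $\chi$, our construction gives a smaller power of $1/\epsilon$.

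**Theorem 2.3** *Statement (i) of Theorem 2.1 holds with $\chi$ in place of $q$ if the budget (2.2) is replaced by $n^2/\big(C\epsilon\ln^{8}(n/\epsilon)\big)$.*

We will use $q$ through the following standard fact.

**Lemma 2.1** *Let $x\in\mathcal F$ satisfy $q(x)\le\epsilon$, and let $x^+=P_{\mathcal F}[x-\nabla f(x)]$. Then $\|x^+-x\|\le\epsilon$ and*
$$\nabla f(x^+)^\top d\ \ge\ -2\epsilon\|d\|\qquad\text{whenever } x^++d\in\mathcal F. \tag{2.3}$$

**Proof.** The characterization of the projection gives $\nabla f(x)^\top d\ge(x-x^+)^\top d\ge-\epsilon\|d\|$. Moreover, $\|\nabla f(x^+)-\nabla f(x)\|\le\epsilon$. $\square$

## 3 A random family of linearly constrained problems

Fix an integer $h\ge14$. Consider the complete tree of height $h$ in which every internal node $\nu$ has $h$ children, denoted by $\nu1,\dots,\nu h$. Leaves have height $0$, and there are $S=h^h$ of them. Set $\Lambda=\ln(nS)$ and suppose that
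$$n\ \ge\ 400\,h^2\Lambda. \tag{3.1}$$
Define
$$b=\lceil96\Lambda\rceil,\qquad p=n-(h^2+1)b,\qquad M=\sqrt{6\Lambda},\qquad k=\Big\lfloor\frac{p}{27M^2}\Big\rfloor .$$
By (3.1), we have $p\ge n/2$ and $p\ge27M^2$. Hence $k\ge1$ and
$$k\ \ge\ \frac{n}{648\,\Lambda}. \tag{3.2}$$
We also need the scales
$$R_\ell=(h+2)^\ell\quad(\ell\ge-1),\qquad \omega_\ell=h^2\sqrt{R_{\ell-1}}\quad(\ell\ge1),\qquad \delta=h^{-3}.$$

Each leaf will carry a system of $k$ random inequalities. Each node other than the root will carry a random direction, called its *key*. The objective reveals the key of a node only where the subproblem at that node is nearly solved. In turn, solving the subproblem at an internal node requires the keys of almost all its children.

### The feasible region

The $n$ variables are split as $x=(y,w,z)$ and restricted to the box
$$\mathcal X=\big\{\,y\in\mathcal C_p,\quad w\in\mathcal C_b,\quad z_{\ell,j}\in\omega_\ell\,\mathcal C_b\ \ (1\le\ell,j\le h)\,\big\}.$$
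If $u$ is a uniformly random vertex of $\mathcal C_b$ and $\|\zeta\|\le1$, Hoeffding's inequality gives
$$\mathbb P\big(u^\top\zeta\ge1/4\big)\ \le\ e^{-b/32}\ \le\ (nS)^{-3}. \tag{3.3}$$
By a union bound, we can assign a vertex $c_\lambda$ of $\mathcal C_b$ to each leaf $\lambda$ so that $c_\lambda^\top c_{\lambda'}\le1/4$ for $\lambda\ne\lambda'$. These vectors are fixed once and for all.

For each leaf $\lambda$ and each $i\le k$, draw a *row* $v_{\lambda,i}$ uniformly from $\{-1,1\}^p$, all independently. The feasible region is
$$\mathcal F=\big\{x\in\mathcal X:\ v_{\lambda,i}^\top y\ \ge\ M\,(4c_\lambda^\top w-2)\ \text{ for all }\lambda,i\big\}. \tag{3.4}$$
The constraints are listed in a fixed order, with the bounds first. We take $x_0=0$ and note that
$$B(0,1/\sqrt n)\ \subset\ \mathcal F\ \subset\ B\big(0,2h^2\sqrt{R_h}\big). \tag{3.5}$$
Indeed, if $\|x\|\le1/\sqrt n$, then $x\in\mathcal X$ and $|v_{\lambda,i}^\top y-4Mc_\lambda^\top w|\le1+4M/\sqrt n\le2M$. If $x\in\mathcal X$, then $\|x\|^2\le2+h^5\sum_{\ell=1}^hR_{\ell-1}\le2+h^4R_h$.

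### The objective function

Fix three infinitely differentiable functions $\sigma,\kappa,\beta:\mathbb R\to[0,1]$, independent of all parameters, such that

- $\sigma$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$, and equal to $1$ on $[3/4,\infty)$;
- $\kappa$ is nonincreasing, equal to $1$ on $(-\infty,1/4]$, equal to $0$ on $[1,\infty)$, and $\kappa'\le-1$ on $[1/2,3/4]$;
- $\beta$ is nonincreasing, equal to $1$ on $(-\infty,1]$, and equal to $0$ on $[2,\infty)$.

For each node $\nu$ other than the root, draw a key $u_\nu$ uniformly among the vertices of $\mathcal C_b$. The keys are independent of each other and of the rows.

We attach a function $f_\nu$ to every node. For a leaf, let
$$f_\lambda(x)=\tfrac12\,(1-c_\lambda^\top w).$$
For a node $\nu$ of height $\ell\ge1$, write $R=R_{\ell-1}$ and $G=(1+2\delta)R$, and let
$$a_j=\frac{u_{\nu j}^\top z_{\ell,j}}{\omega_\ell},\qquad \pi_j=\big(1-\sigma(a_j)\big)\prod_{i<j}\sigma(a_i),$$
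$$g(\phi,a)=\phi+\delta R\Big[2-(1+a)\,\beta\big(\phi/R_{\ell-2}\big)\Big].$$
Then
$$f_\nu\ =\ G\sum_{j=1}^h\big(1-\sigma(a_j)\big)\ +\ \delta R\sum_{j=1}^h\kappa(a_j)\ +\ \sum_{j=1}^h\pi_j\,g(f_{\nu j},a_j). \tag{3.6}$$
The objective $f$ is the function attached to the root. It depends on the keys but not on the rows. The function $f_\nu$ involves only $w$ and the blocks $z_{\ell',j}$ with $\ell'\le\ell$.

The weights $\pi_j$ select the first child whose key has not yet been followed. This allows all the children to share the same variables. The weights are nonnegative with sum at most one, and $|a_j|\le1$ on $\mathcal X$. For $0\le\phi\le R$ and $|a|\le1$, we have
$$0\le g\le G,\qquad \frac{\partial g}{\partial\phi}\ge1,\qquad \frac{\partial g}{\partial a}=-\delta R\,\beta(\phi/R_{\ell-2}). \tag{3.7}$$

The scales are chosen so that the curvature stays bounded through all $h$ levels of the recursion. The proof is a direct computation, given in Appendix A.

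**Lemma 3.1** *There are absolute constants $h_0\ge14$ and $H\ge1$ such that, for $h\ge h_0$ and every node $\nu$ of height $\ell$,*
$$0\le f_\nu\le R_\ell,\qquad \|\nabla f_\nu\|\le\sqrt{R_\ell},\qquad \|\nabla^2f_\nu\|\le H\qquad\text{on }\mathcal X.$$

From now on, $h\ge h_0$.

## 4 Existence of feasible descent directions

We call a problem of the family *regular* if, for every leaf $\lambda$, there is a $y_\lambda\in\mathcal C_p$ such that $(y,w)=(y_\lambda,c_\lambda)$ satisfies all the inequalities in (3.4).

**Lemma 4.1** *The problem is regular with probability at least $7/8$.*

**Proof.** Let $y_\lambda=\operatorname{sign}\big(\sum_iv_{\lambda,i}\big)/\sqrt p$, componentwise, with $\operatorname{sign}(0)=0$. It suffices to have
$$v_{\lambda,i}^\top y_\lambda\ge2M\qquad\text{and}\qquad v_{\lambda',i}^\top y_\lambda\ge-M\quad(\lambda'\ne\lambda) \tag{4.1}$$
for all $\lambda$ and $i$.

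A sum $Z$ of $k$ independent random signs satisfies $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{k/3}$. By symmetry in $i$, it follows that
$$\mathbb E\big[v_{\lambda,i}^\top y_\lambda\big]\ \ge\ \sqrt{p/(3k)}\ \ge\ 3M.$$
For $\lambda'\neq\lambda$, the mean of $v_{\lambda',i}^\top y_\lambda$ is zero. Each of these inner products is a sum of $p$ independent terms bounded by $1/\sqrt p$ in absolute value. By Hoeffding's inequality, each condition in (4.1) fails with probability at most $e^{-M^2/2}=(nS)^{-3}$. There are $kS^2\le nS^2$ conditions. $\square$

On a regular problem, criticality can only occur at low objective values.

**Lemma 4.2** *Consider a regular problem, a node $\nu$ of height $\ell$, and a point $x\in\mathcal F$ with $f_\nu(x)>R_{\ell-1}$. There is a direction $d$, involving only $y$, $w$, and the blocks $z_{\ell',j}$ with $\ell'\le\ell$, such that*
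$$x+d\in\mathcal F,\qquad \|d\|\le1,\qquad \nabla f_\nu(x)^\top d\ \le\ -\frac1{8h^5}.$$

**Proof.** We use induction on $\ell$. For a leaf $\lambda$, take $d=\frac13(y_\lambda-y,\ c_\lambda-w,\ 0)$. Then $x+d\in\mathcal F$ by convexity, $\|d\|\le\sqrt8/3$, and
$$\nabla f_\lambda(x)^\top d=-\frac{f_\lambda(x)}3\le-\frac1{3(h+2)}\le-\frac1{8h^5}.$$

Let $\ell\ge1$, with the notation of (3.6). The weight $\pi_i$ does not depend on $a_j$ for $i<j$, and $\partial\pi_j/\partial a_j\le0$. For $i>j$, the derivatives $\partial\pi_i/\partial a_j$ are nonnegative, and their sum is at most $\sigma'(a_j)$. Since $0\le g\le G$, the contribution of the weights to $\partial f_\nu/\partial a_j$ is at most $G\sigma'(a_j)$. The first sum in (3.6) cancels this amount, so that
$$\frac{\partial f_\nu}{\partial a_j}\ \le\ \delta R\Big[\kappa'(a_j)-\pi_j\,\beta\big(f_{\nu j}/R_{\ell-2}\big)\Big]. \tag{4.2}$$

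If $a_j\ge3/4$ for all $j$, then $f_\nu(x)\le\delta hR\le R$, contrary to the hypothesis. Let $J$ be the first index with $a_J<3/4$. If $a_J<1/2$, then $\pi_J=1$ and all other weights vanish. We distinguish two cases.

Suppose first that $a_J<1/2$ and $f_{\nu J}(x)>R_{\ell-2}$. Take the direction $d$ given by the induction hypothesis for the child $\nu J$. It leaves every $a_j$ unchanged. Hence, by (3.7),
$$\nabla f_\nu(x)^\top d=\frac{\partial g}{\partial\phi}\,\nabla f_{\nu J}(x)^\top d\le-\frac1{8h^5}.$$

In the remaining case, either $a_J\in[1/2,3/4)$, or $\pi_J=1$ and $f_{\nu J}(x)\le R_{\ell-2}$. In both situations, (4.2) gives $\partial f_\nu/\partial a_J\le-\delta R$. Let $d$ be equal to $(\omega_\ell u_{\nu J}-z_{\ell,J})/(2\omega_\ell)$ in the block $z_{\ell,J}$, and zero elsewhere. Then $x+d\in\mathcal F$ and $\|d\|\le1$. The derivative of $a_J$ along $d$ is $(1-a_J)/(2\omega_\ell)\ge1/(8\omega_\ell)$. Therefore
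$$\nabla f_\nu(x)^\top d\ \le\ -\frac{\delta R}{8\omega_\ell}\ =\ -\frac{\sqrt R}{8h^5}\ \le\ -\frac1{8h^5}.\qquad\square$$

## 5 The cost of reaching low objective values

In this section, a method makes $Q$ calls on the random problem of Section 3. A feasible call returns $f$ and $\nabla f$, and an infeasible one returns the index of the first violated constraint. Probabilities are taken over the rows, the keys, and the seed. We do not condition on regularity.

A node $\nu$ of height $\ell$ is *open at* $x$ if $f_\nu(x)\le2R_{\ell-1}$. The key of a child $\nu j$ is *matched at* $x$ if the corresponding quantity $a_j$ in (3.6) is at least $1/4$. A node is *opened*, or a key is *matched*, if this happens at some feasible call of the run.

We first show that the root cannot be opened without opening many leaves.

**Lemma 5.1** *If $Q\le n^2S$, the probability that the root is opened while fewer than $(h-1)^h$ leaves are opened is at most $1/8$.*

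**Proof.** Fix a child $\nu j$ of a node of height $\ell$. Its key enters $f$ only through the three expressions
$$\sigma(a_j),\qquad \kappa(a_j),\qquad (1+a_j)\,\beta(f_{\nu j}/R_{\ell-2}),$$
and $f_{\nu j}$ does not depend on this key. Let $\hat f$ be the objective obtained by replacing $u_{\nu j}$ with zero. Near any point where $\nu j$ is not open and its key is not matched, the three expressions equal $0$, $1$, and $0$ for both objectives. At such a point, $f$ and $\hat f$ have the same value and gradient.

Run the method on $(\hat f,\mathcal F)$ with the same seed. The calls of this auxiliary run are independent of $u_{\nu j}$. By (3.3), with probability at least $1-Q(nS)^{-3}$, the true key is not matched at any of its feasible calls. Suppose that this event occurs and that $\nu j$ is not opened in the true run. By induction on the calls, the two runs then coincide, so the key is not matched in the true run either.

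There are at most $2S$ keys. Thus, except with probability $2SQ(nS)^{-3}\le1/8$, every node whose key is matched is opened.

Now let an internal node of height $\ell$ be open at a feasible call. All terms of (3.6) are nonnegative and $G>R_{\ell-1}$, so at most one index has $\sigma(a_j)=0$. Hence at least $h-1$ children have their keys matched. Outside the exceptional event, these children are opened. Descending from the root yields at least $(h-1)^h$ opened leaves. $\square$

Next, we show that each opened leaf costs about $k^2$ calls, even though a call may carry information on several leaves.

**Lemma 5.2** *The expected number of opened leaves is at most $Q/(3k^2)$.*

**Proof.** Condition on the keys and the seed, so that $f$ is fixed and the method is deterministic. For each call in $\mathcal X$, record the first violated row, or the fact that there is none. This record $\Pi$ determines the whole run. It takes at most $(kS+1)^Q\le e^{Q\Lambda}$ values. Let
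$$m_{\lambda,i}=\mathbb E[v_{\lambda,i}\mid\Pi].$$

Let $V$ be the concatenation of all rows. For an event $E$ of positive probability and $m=\mathbb E[V\mid E]$, Jensen's inequality and the bound $\cosh t\le e^{t^2/2}$ give
$$e^{\|m\|^2}\ \le\ \mathbb E\big[e^{m^\top V}\mid E\big]\ \le\ e^{\|m\|^2/2}/\mathbb P(E).$$
Thus $\|m\|^2\le2\ln(1/\mathbb P(E))$. We average this inequality over the values of $\Pi$, whose entropy is at most $Q\Lambda$, and obtain
$$\sum_{\lambda,i}\mathbb E\|m_{\lambda,i}\|^2\ \le\ 2Q\Lambda. \tag{5.1}$$

A value of $\Pi$ fixes all the calls. It occurs exactly when, at each call in $\mathcal X$, certain specified rows are satisfied and at most one specified row is violated. Each of these conditions concerns a single row, so the rows remain independent given $\Pi$. For $i\ne i'$, it follows that
$$\mathbb E\big[m_{\lambda,i}^\top m_{\lambda,i'}\big]=\mathbb E\big[v_{\lambda,i}^\top v_{\lambda,i'}\big]=0.$$
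Together with (5.1), this gives
$$\sum_\lambda\mathbb E\Big\|\sum_{i=1}^km_{\lambda,i}\Big\|^2\ \le\ 2Q\Lambda. \tag{5.2}$$

Consider a value of $\Pi$ for which the leaf $\lambda$ is opened, at a feasible call $(y,w,z)$. This call is determined by $\Pi$. It satisfies $c_\lambda^\top w\ge1-4/(h+2)\ge3/4$, so feasibility implies $v_{\lambda,i}^\top y\ge M$ for all $i$. Taking conditional expectations and using $\|y\|\le1$, we get $\|\sum_im_{\lambda,i}\|\ge kM$. By (5.2), the expected number of opened leaves is at most $2Q\Lambda/(k^2M^2)=Q/(3k^2)$. $\square$

**Proposition 5.1** *Let $h\ge h_0$ and let (3.1) hold. For every method making at most $k^2(h-1)^h/6$ calls, there is a regular problem on which it returns a point $x\in\mathcal F$ with $f(x)\le2R_{h-1}$ with probability at most $2/7$.*

**Proof.** Add a final call at the output, so that $Q\le k^2(h-1)^h/3\le n^2S$. If the output has the stated property, the root is opened. By Lemma 5.2 and Markov's inequality, at least $(h-1)^h$ leaves are opened with probability at most $1/9$. By Lemma 5.1, the root is therefore opened with probability at most $1/9+1/8<1/4$. Conditionally on regularity, this probability is at most $(1/4)/(7/8)=2/7$, by Lemma 4.1. On some regular problem, the probability over the seed does not exceed this average. $\square$

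## 6 Complexity lower bounds

It remains to rescale the family. Let
$$\varrho_h=8h^2\sqrt{R_h},\qquad \theta_h=\frac1{8h^5H\varrho_h}=\frac1{64Hh^7(h+2)^{h/2}},$$
and let $h$ be the largest integer with $\theta_h\ge8\epsilon$. For $C$ large enough, $h\ge h_0$.

Since $S\le R_h\le\epsilon^{-2}$, both $h$ and $\Lambda$ are at most $2\ln(n/\epsilon)$. Hence (3.1) follows from the hypothesis of Theorem 2.1, and the number of rows is $kS\le n\epsilon^{-2}$. Since $\theta_{h+1}<8\epsilon$, we also have
$$\epsilon^{-2}=\mathcal O\big(h^{14}(h+3)^{h+1}\big)=\mathcal O\big(h^{15}(h-1)^h\big).$$
In view of (3.2), the budget (2.2) is at most that of Proposition 5.1 when $C$ is large. All of this remains true if the family is built in dimension $n-1$.

Write $\varrho=\varrho_h$, and define
$$\tilde f(x)=\frac{f(\varrho x)}{H\varrho^2},\qquad \tilde{\mathcal F}=\mathcal F/\varrho .$$
By (3.5), $B(0,\epsilon/n)\subset\tilde{\mathcal F}\subset B(0,1/4)$. By Lemma 3.1,
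$$0\le\tilde f\le\tfrac1{64},\qquad \|\nabla\tilde f\|\le\tfrac18,\qquad \|\nabla^2\tilde f\|\le1\qquad\text{on }\tilde{\mathcal F}. \tag{6.1}$$

**Lemma 6.1** *Consider a regular problem and points $x,x^+\in\tilde{\mathcal F}$ with $\|x-x^+\|\le\epsilon$. If $f(\varrho x)>2R_{h-1}$, there is a $d\ne0$ with $x^++d\in\tilde{\mathcal F}$ and $\nabla\tilde f(x^+)^\top d\le-8\epsilon\|d\|$.*

**Proof.** Since $\varrho\epsilon\le1$, Lemma 3.1 gives $f(\varrho x^+)>2R_{h-1}-\sqrt{R_h}\ge R_{h-1}$. Apply Lemma 4.2 to the root at $\varrho x^+$, and divide the resulting direction by $\varrho$. This gives a feasible $d\neq 0$ with $\nabla\tilde f(x^+)^\top d\le-\theta_h\|d\|$. $\square$

### Unknown objective

**Proof of Theorem 2.1(i).** The problem $(\tilde f,\tilde{\mathcal F})$ satisfies Assumptions 2.1 and 2.2 with $x_0=0$ and $\Gamma=n/\epsilon$. If it is regular, Lemmas 2.1 and 6.1 show that every feasible $x$ with $q(x)\le\epsilon$ satisfies $f(\varrho x)\le2R_{h-1}$. The result follows from Proposition 5.1. $\square$

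### Known quadratic objective

We now encode the objective in the boundary of the feasible region, using one more variable.

**Proof of Theorem 2.1(ii).** Build $(\tilde f,\tilde{\mathcal F})$ in dimension $n-1$. Consider the minimization of $\varphi(x,t)=-(\|x\|^2+t^2)/2$ over
$$K=\Big\{(x,t):\ x\in\tilde{\mathcal F},\quad t\ge\tfrac14,\quad \|x\|^2+t^2+2\tilde f(x)\le\tfrac12\Big\}.$$
By (6.1), the function $\|x\|^2+2\tilde f(x)$ is convex on $\tilde{\mathcal F}$, with values in $[0,1/8]$. Thus $K$ is compact and convex, and it lies in the interior of the unit ball. Its upper boundary is the graph of
$$\bar t(x)=\sqrt{\tfrac12-\|x\|^2-2\tilde f(x)}\ \ge\ 0.6 .$$
In particular, $K$ contains the ball of radius $\epsilon/n$ centered at the starting point $(0,1/2)$. Moreover,
$$\|\nabla\bar t(x)\|=\frac{\|x+\nabla\tilde f(x)\|}{\bar t(x)}\le1,\qquad \varphi\big(x,\bar t(x)\big)=\tilde f(x)-\tfrac14. \tag{6.2}$$

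Suppose that the problem is regular and that $(x,t)\in K$ satisfies $q\le\epsilon$. We claim that $f(\varrho x)\le2R_{h-1}$. Let $(x^+,t^+)$ be given by Lemma 2.1. Since $\partial\varphi/\partial t\le-1/4<-2\epsilon$ on $K$, inequality (2.3) forces $t^+=\bar t(x^+)$. If the claim fails, take $d$ from Lemma 6.1, and consider the curve
$$\gamma(\alpha)=\big(x^++\alpha d,\ \bar t(x^++\alpha d)\big)\in K,\qquad 0\le\alpha\le1.$$
By (6.2), $0<\|\gamma'(0)\|\le2\|d\|$ and
$$\nabla\varphi(\gamma(0))^\top\gamma'(0)=\nabla\tilde f(x^+)^\top d\ \le\ -4\epsilon\|\gamma'(0)\|.$$
This contradicts (2.3) for the displacement $\gamma(\alpha)-\gamma(0)$ with $\alpha$ small, which proves the claim.

A call to $(\varphi,K)$ can be answered with one call to $(\tilde f,\tilde{\mathcal F})$. By the claim and Proposition 5.1, there is a set $K$ on which the method succeeds with probability at most $2/7$.

Finally, choose polytopes $K_1\supset K_2\supset\cdots$ in the unit ball whose intersection is $K$. Then $P_{K_i}\to P_K$ pointwise. Fix the seed. The run on $K$ makes finitely many calls, and each point outside $K$ lies outside $K_i$ for large $i$. Hence the runs on $K_i$ and on $K$ coincide for large $i$. If their common output is feasible with $q\le\epsilon$ for infinitely many $K_i$, the same holds for $K$. By the reverse Fatou lemma,
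$$\limsup_{i\to\infty}\ \mathbb P(\text{success on }K_i)\ \le\ \mathbb P(\text{success on }K)\ \le\ \tfrac27 .$$
Some $K_i$ is therefore the required polytope. $\square$

### The measure $\chi$

**Proof of Theorem 2.3.** This time, let $h$ be the largest integer with $16h^5(h+2)^h\le1/\epsilon$, and consider the problem $(f/R_h,\mathcal F)$. As before, $h\ge h_0$, both $h$ and $\Lambda$ are $\mathcal O(\ln(n/\epsilon))$, and (3.1) holds when $C$ is large. We may also assume that $R_h\ge H$. Assumptions 2.1 and 2.2 then follow from (3.5) and Lemma 3.1, and there are at most $n/\epsilon$ rows.

On a regular problem, Lemma 4.2 gives $\chi(x)\ge1/(8h^5R_h)\ge2\epsilon$ at every feasible $x$ with $f(x)>R_{h-1}$. The maximality of $h$ gives $1/\epsilon=\mathcal O\big(h^6(h-1)^h\big)$. We conclude by (3.2) and Proposition 5.1. $\square$

## 7 A matching upper bound

We rely on the following result of Lee, Sidford, and Vempala, stated after translation and scaling.

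**Proposition 7.1** [10, Theorems 14 and 15] *Let $K$ be a convex set given by a membership test, with $B(x,r)\subset K\subset B(x,R)$ for known $x$, $r$, and $R$. Let $g\in\mathbb R^n$ and $\eta\in(0,1/2)$. There is a randomized procedure that uses $\mathcal O\big(n^2\ln^{\mathcal O(1)}(nR/(r\eta))\big)$ tests in expectation and, with probability at least $1-\eta$, returns a point $z$ such that*
$$\operatorname{dist}(z,K)\le\eta R,\qquad g^\top z\le\min_{x'\in K}g^\top x'+\eta R\|g\|.$$

We translate the problem so that $x_0=0$.

> **Algorithm 7.1: Feasible descent with hidden constraints.**
>
> Set $\tau=\epsilon^2/(100\Gamma^2)$, $r=\tau/(2\Gamma)$, and $x=0$. Repeat the following steps.
>
> 1. Compute the forward-difference gradient $g$ at $x$ with step $r/\sqrt n$.
> 2. Obtain $z$ from Proposition 7.1 with $K=\mathcal F\cap B(x,\epsilon)$, $R=\epsilon$, and $\eta=r$.
> 3. If $g^\top(z-x)\ge-0.9\,\epsilon^2$, return $x$. Otherwise, replace $x$ by $x_+=(1-\tau)z$.

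**Proof of Theorem 2.2.** A step of length $1/\Gamma$ from $0$ along the negative gradient is feasible and decreases $f$ by at most $1$. This gives $\|\nabla f(0)\|\le2\Gamma$, and hence $\|\nabla f\|\le3\Gamma$ on $\mathcal F$.

Consider an iteration that starts with $B(x,r)\subset\mathcal F$, as the first one does, and in which Step 2 succeeds. Then
$$\|g-\nabla f(x)\|\le r/2\le\epsilon/400,\qquad \|g\|\le4\Gamma.$$
The error $\eta R\|g\|$ in Step 2 is at most $\epsilon^2/50$.

Suppose that $\max\{q(x),\chi(x)\}>\epsilon$. Then there is a feasible displacement $d$ with $\|d\|\le\epsilon$ and $\nabla f(x)^\top d<-\epsilon^2$. If $\chi(x)>\epsilon$, take $\epsilon$ times a maximizer in the definition of $\chi$. If $q(x)>\epsilon$, the vector $s=P_{\mathcal F}[x-\nabla f(x)]-x$ satisfies $\nabla f(x)^\top s\le-\|s\|^2$, and we take $d=\epsilon s/\|s\|$. In both cases,
$$g^\top(z-x)\le\big(-1+\tfrac1{400}+\tfrac1{50}\big)\epsilon^2<-0.9\,\epsilon^2 .$$
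The algorithm therefore stops only at a point with $\max\{q,\chi\}\le\epsilon$.

Suppose that it does not stop. Let $\bar z\in K$ satisfy $\|z-\bar z\|\le r$. By convexity, $\mathcal F$ contains the ball of radius $\tau/\Gamma=2r$ centered at $(1-\tau)\bar z$. Thus $B(x_+,r)\subset\mathcal F$. Moreover, $\|x_+-z\|\le\epsilon^2/(50\Gamma)$ and $\|x_+-x\|\le1.03\,\epsilon$. Consequently,
$$
\begin{aligned}
f(x_+)-f(x)&\le g^\top(z-x)+\|g\|\|x_+-z\|+\|g-\nabla f(x)\|\|x_+-x\|+\tfrac12\|x_+-x\|^2\\
&\le(-0.9+0.08+0.003+0.531)\,\epsilon^2\ \le\ -\epsilon^2/4 .
\end{aligned}
$$

As long as Step 2 succeeds, there are thus at most $5\epsilon^{-2}$ iterations. The probability of a failure among them is at most $5\epsilon^{-2}r\le1/40$. The expected number of calls up to termination, or up to the end of the first failed Step 2, is of the announced order. Stopping the run at ten times this bound adds at most $1/10$ to the failure probability.

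If $\mathcal F$ is explicit, Step 2 can be solved exactly without any call, and each iteration costs $n+1$ calls. $\square$

## 8 Conclusions

For smooth nonconvex problems with hidden linear or convex constraints, driving the projected gradient below $\epsilon$ takes $n^2\epsilon^{-2}$ evaluations in the worst case, up to logarithmic factors. This holds whenever $n$ is at least of the order of $\ln^3(n/\epsilon)$. With explicit constraints, $\mathcal O(n\epsilon^{-2})$ evaluations suffice. The linear dependence on $n$ that motivates random polling thus cannot be obtained in general from the extreme barrier alone, even for a known quadratic objective.

Several questions remain. We made no attempt to optimize the logarithmic factors. Our polytopes have many facets, and the limiting argument for the known objective does not bound their number. Finally, for the measure $\chi$, Theorems 2.2 and 2.3 only place the randomized complexity between $n^2\epsilon^{-1}$ and $n^2\epsilon^{-2}$, up to logarithms.

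## A Proof of Lemma 3.1

We use induction on $\ell$. Let $H_\ell$ be the supremum of $\|\nabla^2f_\nu\|$ over $\mathcal X$ and over the nodes of height $\ell$. For a leaf, $0\le f_\lambda\le1$, $\|\nabla f_\lambda\|=1/2$, and $H_0=0$.

Let $\ell\ge1$, with the notation of (3.6), and put $g_j=g(f_{\nu j},a_j)$. By the induction hypothesis and (3.7),
$$0\ \le\ f_\nu\ \le\ (h+1)G+\delta hR\ =\ \big(h+1+\delta(3h+2)\big)R\ \le\ R_\ell .$$

In the rest of the proof, primes denote derivatives along a fixed unit vector at a point of $\mathcal X$. The constants in $\mathcal O(\cdot)$ depend only on $\sigma$, $\kappa$, and $\beta$. Each $a_j$ is linear, and
$$A:=\sum_j|a_j'|\ \le\ \frac{h}{\omega_\ell}\ =\ \frac1{h\sqrt R}.$$

The vector $(\pi_j)_j$ is affine in each of the variables $\sigma(a_1),\dots,\sigma(a_h)$. It lies in the unit $\ell_1$-ball when these variables range over $[0,1]$. Its first and second partial derivatives with respect to them therefore have $\ell_1$-norms at most $2$ and $4$. By the chain rule,
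$$\sum_j|\pi_j'|=\mathcal O(A),\qquad \sum_j|\pi_j''|=\mathcal O(A^2).$$

Since $\delta=h^{-3}$ and $R/R_{\ell-2}=h+2$, the partial derivatives of $g$ satisfy
$$1\le g_\phi\le1+\mathcal O(h^{-2}),\qquad |g_a|\le\delta R,\qquad g_{aa}=0,$$
$$|g_{\phi\phi}|=\mathcal O\Big(\frac1{hR}\Big),\qquad |g_{\phi a}|=\mathcal O(h^{-2}).$$
Using $|f_{\nu j}'|\le\sqrt R$ and $|f_{\nu j}''|\le H_{\ell-1}$, we obtain
$$|g_j'|=\mathcal O(\sqrt R),\qquad |g_j''|\le\big(1+\mathcal O(h^{-2})\big)H_{\ell-1}+\mathcal O(h^{-1}).$$

Differentiating (3.6) once gives
$$|f_\nu'|\ \le\ \mathcal O(RA)+\max_j|g_j'|\ =\ \mathcal O(\sqrt R).$$
This is at most $\sqrt{(h+2)R}=\sqrt{R_\ell}$ as soon as $h$ exceeds an absolute constant $h_0$. Differentiating twice gives
$$|f_\nu''|\ \le\ \mathcal O(RA^2)+\mathcal O(A\sqrt R)+\max_j|g_j''|\ \le\ \Big(1+\frac{c}{h}\Big)H_{\ell-1}+\frac{c}{h}$$
for an absolute constant $c>0$. Hence $1+H_\ell\le(1+c/h)^\ell\le e^{c}$ for all $\ell\le h$, and we may take $H=e^c$. $\square$
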